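# The Price of Switching Off Cooperation in Constrained Control of Identical Spatially Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how much robustness is lost when cooperating subsystems switch to independent control. The subsystems are identical, linear and translation invariant, with symmetric convex local constraints. Each measures its own state and suffers its own bounded disturbance, and a fixed polyhedron couples their positions. For scalar positions, the worst ratio, over all such dynamics, between the largest disturbances tolerated with and without communication is shown to equal the ratio of the half-width of the polyhedron to its inradius. The ratio is 1 for centrally symmetric constraints, at most 3/2 for spacing constraints, and at most 2 for arbitrary pairwise constraints. These constants are sharp and do not depend on the number or the order of the subsystems. For isotropic vehicles with pairwise constraints, the ratio is at most $\pi$ in the plane and at most $9/2$ in space. The comparison is with every causal centralized controller. Under controllability and boundedness conditions, and at disturbance levels that independent control tolerates, any safe cooperative scheme can also be switched off at a preassigned time, without a consensus step and with arbitrarily small loss.

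## I. Introduction

Vehicle platoons, aerial formations and robot teams consist of subsystems that move independently but must respect common spatial constraints. Distributed model predictive control (DMPC) coordinates them by exchanging predicted trajectories [2]. Liu and Ozguner [1] proposed using this exchange only during a transient. Once all subsystems have entered local invariant sets with disjoint spatial projections, they switch to decoupled cost functions and deal with disturbances and small obstacles on their own. Theorem 2 of [1] shows that such sets exist in the disturbance-free case. It does not say what the switch gives up. Under persistent disturbances, a cooperating fleet might remain safe where no arrangement of private sets does.

The same question underlies other schemes. Robust DMPC with coupled constraints assumes that local tubes fit inside the constraints [3], [4], and contract-based DMPC confines each vehicle to a cell [5]. Sufficient conditions for invariant sets of product form are given in [6], [7], and [7] asks for a characterization of the systems that admit them. In [8], the communication needed for invariance is optimized numerically over a parameterized family of controllers. These works construct controllers, but do not bound their conservatism against all centralized ones. The closest converse result is due to Voulgaris and Elia [10]. They show that selfish control of identical agents is optimal for several input-output norms of the deviation from the average. It does not address general hard coupled constraints. A related phenomenon in two-stage optimization is that static solutions are nearly optimal under symmetric uncertainty [11].

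This note proves a converse theorem for identical, translation-invariant linear subsystems with symmetric convex local constraints and polyhedral position constraints. Whenever any controller keeps the fleet safe, private invariant sets keep it safe against a disturbance that is smaller by an explicit geometric factor. For scalar positions the factor is exact for every polyhedron. For constraints that involve a bounded number of subsystems each, it is bounded independently of the size of the fleet. One consequence is that cooperation can shorten a worst-case safe platoon of such vehicles by at most the width of one private set. To our knowledge, no bound of this kind was available. The main idea is that one subsystem can protect itself by simulating two copies of the cooperating fleet, driven by opposite copies of its own disturbance.

Section II states the model. Section III proves the bounds and their sharpness, and then constructs the switch. Section IV works out an example, and Section V concludes.

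### Notations

The Euclidean and spectral norms are written $\|\cdot\|$. The closed unit ball of $\mathbb R^d$ is $\mathcal B$, and $\mathcal B^M$ is the product of $M$ copies. For $a=(a^1,\dots,a^M)\in(\mathbb R^d)^M$, let
$$\|a\|_*=\sum_i\|a^i\|=\max_{\theta\in\mathcal B^M}a^T\theta .$$
Sums and differences of sets are elementwise. A set $\mathcal S$ is *symmetric* if $\mathcal S=-\mathcal S$, and *centrally symmetric* if some translate is symmetric.

Let $\eta,\eta_1,\eta_2,\dots$ be independent copies of the first coordinate of a uniform random point on the unit sphere of $\mathbb R^d$. For $d=1$ these are random signs. Define
$$\Lambda_d=d\,\mathbb E|\eta|,\qquad \beta_{k,d}=\frac{k}{\mathbb E|\eta_1+\dots+\eta_k|}.$$
Thus $\Lambda_1=1$, $\Lambda_2=4/\pi$ and $\Lambda_3=3/2$.

## II. Preliminaries

### A. Spatially Decoupled Systems

Motion along one spatial axis, relative to a common reference frame, is described by
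$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)\in\mathbb R, \tag{1}$$
with $x\in\mathbb R^n$, $(x,u)\in\mathcal Z$ and $w\in\lambda\mathcal W$. The number $\lambda\ge0$ is the *disturbance level*.

**Assumption 1.**

(a) $\mathcal Z$ and $\mathcal W$ are nonempty, convex and symmetric.

(b) There is $\tau\in\mathbb R^n$ with $A\tau=\tau$, $C\tau=1$ and $\mathcal Z+\mathbb R(\tau,0)=\mathcal Z$.

Part (b) says that the dynamics and local constraints do not depend on position. Bounds on position belong to the coupled constraints below.

A subsystem moving in $\mathbb R^d$ consists of $d$ such axes, stored as matrix columns:
$$X^i(t+1)=AX^i(t)+BU^i(t)+W^i(t),\qquad y^i=(CX^i)^T\in\mathbb R^d, \tag{2}$$
for $i=1,\dots,M$. It is *isotropic*, meaning that $(X^i,U^i)\in\mathcal Z_d$ and $W^i\in\lambda\mathcal W_d$, where
$$\mathcal Z_d=\{(X,U):(Xq,Uq)\in\mathcal Z\ \ \forall q\in\mathcal B\},\qquad \mathcal W_d=\{W:Wq\in\mathcal W\ \ \forall q\in\mathcal B\}.$$
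For example, if $\mathcal Z$ limits speed and acceleration, then $\mathcal Z_d$ limits the Euclidean norms of the velocity and acceleration vectors. For $d=1$, (2) is just (1). Vehicles whose identical axes have separate (box) limits are covered by taking $d=1$ and counting each axis as a subsystem. The disturbances of different subsystems vary independently over their sets.

The positions $y=(y^1,\dots,y^M)$ must remain in a polyhedron
$$\mathcal P=\{y:\ a_l^Ty\le b_l,\ \ l=1,\dots,L\}. \tag{3}$$
The constraints have *arity* $k$ if each $a_l$ has at most $k$ nonzero blocks, and are *pairwise* if $k=2$. Walls, fixed separating planes between vehicles, and polygonal range limits are pairwise. For $d=1$, a *spacing constraint* has the form $y^i-y^j\le b$ or $\pm y^i\le b$.

**Definition 1.** The *inradius* and the *half-width* of $\mathcal P$ are
$$r=\sup\{\rho:\ \mu+\rho\mathcal B^M\subseteq\mathcal P\text{ for some }\mu\},\qquad \omega=\sup\{\rho:\ 2\rho\mathcal B^M\subseteq\mathcal P-\mathcal P\}.$$

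Clearly $r\le\omega$. We assume throughout that $r>0$ and $\omega<\infty$, but $\mathcal P$ may be unbounded. The inradius and a center $\mu$ solve the linear program
$$\max_{\rho,\mu}\ \rho\quad\text{s.t.}\quad a_l^T\mu+\rho\|a_l\|_*\le b_l\ \ \forall l. \tag{4}$$

### B. Cooperative and Independent Control

**Definition 2.** A *policy* consists of an initial state and a rule that selects all inputs from the time and the state history of the whole fleet. It is *independent* if $U^i(t)$ depends only on $t$ and the history of $X^i$. It is *safe at level $\lambda$* if all constraints hold at all times for all disturbances of that level.

The *margins* $\lambda_c$ and $\lambda_s$ are the suprema of the levels at which a safe policy, respectively a safe independent policy, exists.

Every deterministic centralized or distributed MPC scheme, once initialized, is a policy. The decoupled stage of [1] is an independent policy. Its local sets are modeled by robust control invariant sets [12] of the following kind.

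**Definition 3.** A nonempty set $\mathcal S\subseteq\mathbb R^{n\times d}$ is a *$(\lambda,\rho)$-cell* if every $X\in\mathcal S$ satisfies $\|CX\|\le\rho$ and admits an input $U$ with
$$(X,U)\in\mathcal Z_d,\qquad AX+BU+\lambda\mathcal W_d\subseteq\mathcal S.$$
A cell for the single axis (1) is an *axis cell*.

By Assumption 1(a), the convex hull of a $(\lambda,\rho)$-cell is a $(\lambda,\rho)$-cell. Multiplying a cell by $\gamma\in(0,1]$ gives a $(\gamma\lambda,\gamma\rho)$-cell.

If $\mathcal S$ is a $(\lambda,r)$-cell, then by Assumption 1(b) each subsystem can stay in
$$\mathcal S^i=\mathcal S+\tau(\mu^i)^T \tag{5}$$
using a static feedback of its own state. The positions then lie in $\mu+r\mathcal B^M\subseteq\mathcal P$. Hence a $(\lambda,r)$-cell gives a safe independent policy at level $\lambda$.

## III. Main Results

### A. The Price of Independent Control

The first lemma extracts a controller for one axis from an arbitrary controller for the fleet.

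**Lemma 1.** Suppose Assumption 1 holds. If some policy is safe at level $\lambda$, then a symmetric axis $(\lambda,\omega)$-cell exists.

*Proof.* Let $\mathcal R$ be the set of fleet states that the policy reaches at some time under some disturbance. Each $X\in\mathcal R$ has positions in $\mathcal P$. It also has an admissible input for which all successors lie in $\mathcal R$, namely the input that the policy applies after any history leading to $X$.

The set $\mathcal P-\mathcal P$ is a symmetric polyhedron. Write its inequalities as $c^Tv\le h$ with $\|c\|_*=1$. Then $2\omega$ is the smallest right-hand side, so there is $c$ with
$$\|c\|_*=1,\qquad |c^T(y-\tilde y)|\le2\omega\quad\forall y,\tilde y\in\mathcal P .$$
Define the symmetric set
$$\mathcal S=\Big\{\tfrac12\sum_i(X^i-\tilde X^i)c^i:\ X,\tilde X\in\mathcal R\Big\}\subseteq\mathbb R^n .$$
Every $s\in\mathcal S$ satisfies $|Cs|=\frac12|c^T(y-\tilde y)|\le\omega$.

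Given $s$, fix $X,\tilde X$ representing it, with inputs $U,\tilde U$ as above, and put
$$u=\tfrac12\sum_i(U^i-\tilde U^i)c^i .$$
Since $\frac12(X^i-\tilde X^i,U^i-\tilde U^i)\in\mathcal Z_d$, the $i$th term of $(s,u)$ lies in $\|c^i\|\mathcal Z$. Hence $(s,u)\in\mathcal Z$.

Choose unit vectors $\theta^i$ with $(\theta^i)^Tc^i=\|c^i\|$. For $w\in\lambda\mathcal W$, apply $W^i=w(\theta^i)^T$ to the first fleet and $\tilde W^i=-W^i$ to the second. These disturbances belong to $\lambda\mathcal W_d$, so both successors lie in $\mathcal R$. Moreover,
$$\tfrac12\sum_i(W^i-\tilde W^i)c^i=w\sum_i\|c^i\|=w .$$
The two successors therefore represent $As+Bu+w$, which belongs to $\mathcal S$. ∎

The next lemma passes from one axis to $d$ axes. It uses the classical factorization behind the projection constant of Euclidean space [13].

**Lemma 2.** Suppose Assumption 1 holds and $\mathcal S$ is a symmetric axis $(\lambda,\rho)$-cell. For every $\Lambda>\Lambda_d$, subsystem (2) has a symmetric $(\lambda/\Lambda,\rho)$-cell.

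*Proof.* We first find finitely many unit vectors $q_j$ and vectors $p_j$ such that
$$\sum_jq_jp_j^T=I,\qquad \sum_j|p_j^Tq|\le\Lambda\quad\forall q\in\mathcal B. \tag{6}$$
Approximate the uniform measure on the sphere weakly by probability measures with finitely many atoms $q_j$ and weights $g_j$. Then $\Sigma=\sum_jg_jq_jq_j^T\to I/d$. With $p_j=g_j\Sigma^{-1}q_j$, the identity in (6) holds. The sums in (6) converge to $\Lambda_d\|q\|$, uniformly on $\mathcal B$ because they have a common Lipschitz constant. A sufficiently good approximation therefore satisfies (6).

Let
$$\mathcal S'=\Big\{\Lambda^{-1}\sum_js_jp_j^T:\ s_j\in\mathcal S\Big\}.$$
For $X\in\mathcal S'$, apply $U=\Lambda^{-1}\sum_ju_jp_j^T$, where $u_j$ is the input for $s_j$. For $q\in\mathcal B$, the pair $(Xq,Uq)$ is a combination of the $(s_j,u_j)$ whose coefficients have absolute sum at most one. Thus $(X,U)\in\mathcal Z_d$ and $\|CX\|\le\rho$.

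Finally, any $W\in(\lambda/\Lambda)\mathcal W_d$ equals $\Lambda^{-1}\sum_jw_jp_j^T$ with $w_j=\Lambda Wq_j\in\lambda\mathcal W$. Hence $AX+BU+W\in\mathcal S'$. ∎

It remains to compare $\omega$ with $r$. Classical comparisons of width and inradius, such as Steinhagen's [15], deteriorate with the dimension, which here is $dM$. The following bounds depend on the arity instead.

**Lemma 3.**

(i) If $\mathcal P$ is centrally symmetric, then $\omega=r$.

(ii) If the constraints have arity $k$, then $\omega\le\beta_{k,d}\,r$.

(iii) For spacing constraints, $\omega\le\frac32r$. If the graph of constrained pairs is bipartite, then $\omega=r$.

(iv) If $\sum_la_l=0$ is, up to scaling, the only linear relation among the $a_l$, then
$$r=\frac{\sum_lb_l}{\sum_l\|a_l\|_*},\qquad \omega=\frac{\sum_lb_l}{\max_{\theta\in\mathcal B^M}\sum_l|a_l^T\theta|}.$$

*Proof.* (i) If $y_0$ is the center of symmetry, then $\mathcal P-\mathcal P=2(\mathcal P-y_0)$.

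For the other parts, note that $2\rho\theta\in\mathcal P-\mathcal P$ exactly when some $\bar y$ has $\bar y\pm\rho\theta\in\mathcal P$, that is,
$$a_l^T\bar y+\rho|a_l^T\theta|\le b_l\quad\forall l. \tag{7}$$
The dual of (4) has an optimal solution $\nu\ge0$ with
$$\sum_l\nu_la_l=0,\qquad \sum_l\nu_l\|a_l\|_*=1,\qquad \sum_l\nu_lb_l=r.$$
Summing (7) at $\rho=\omega$ with these weights eliminates $\bar y$ and gives
$$\omega\sum_l\nu_l|a_l^T\theta|\le r\qquad\forall\theta\in\mathcal B^M. \tag{8}$$

(ii) Take the $\theta^i$ independent and uniform on the sphere. Then $a_l^T\theta$ has the law of $\sum_{j=1}^kt_j\eta_j$, where the $t_j$ are the nonzero block norms of $a_l$, padded with zeros. The function $t\mapsto\mathbb E|\sum_jt_j\eta_j|$ is convex and permutation invariant. Replacing every $t_j$ by their mean therefore does not increase it, so
$$\mathbb E|a_l^T\theta|\ge\|a_l\|_*/\beta_{k,d}.$$
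Taking expectations in (8) proves the claim.

(iii) Add a vertex $0$ with $y^0=0$, and view each constraint as an arc. Dual feasible points are circulations and decompose into directed cycles. Hence some optimal $\nu$ is constant on one simple cycle and zero elsewhere.

Alternate the signs $\theta^i=\pm1$ along this cycle. If the cycle contains vertex $0$ or has even length, every arc has $|a_l^T\theta|=\|a_l\|_*$, and (8) gives $\omega\le r$. Otherwise it has odd length $h\ge3$, and equality holds on all arcs but one. Then $\omega\le hr/(h-1)\le\frac32r$.

(iv) The vectors $(a_l^T\bar y)_l$ fill the hyperplane of vectors with zero sum. Thus the system $a_l^T\bar y+t_l\le b_l$ is solvable exactly when $\sum_lt_l\le\sum_lb_l$. Apply this to (4) and (7). ∎

**Theorem 1.** Suppose Assumption 1 holds, and let $\Gamma=\Lambda_d\,\omega/r$. Then
$$\lambda_s\le\lambda_c\le\Gamma\lambda_s. \tag{9}$$
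More precisely, for every $\lambda<\lambda_c/\Gamma$ there is a convex symmetric $(\lambda,r)$-cell, and its translates (5) give a safe independent policy. For constraints of arity $k$, one has $\Gamma\le d\sqrt{2k}$. The following bounds hold for every $M$.

| Positions | Coupled constraints | $\Gamma$ is at most |
|---|---|---|
| $d=1$ | centrally symmetric, any arity | $1$ |
| $d=1$ | spacing, bipartite graph | $1$ |
| $d=1$ | spacing | $3/2$ |
| $d=1$ | pairwise | $2$ |
| $d=2$ | centrally symmetric, any arity | $4/\pi$ |
| $d=2$ | pairwise | $\pi$ |
| $d=3$ | pairwise | $9/2$ |

*Proof.* Given $\lambda<\lambda_c/\Gamma$, choose a level $\lambda'$ at which a safe policy exists, and $\Lambda>\Lambda_d$, such that $\lambda\le\lambda'r/(\Lambda\omega)$. Lemmas 1 and 2 give a symmetric $(\lambda'/\Lambda,\omega)$-cell. Multiply it by $r/\omega$ and take the convex hull. The result is a $(\lambda,r)$-cell, which proves (9).

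Szarek's form of the Khintchine inequality [14] states that, for independent random signs $\varepsilon_j$,
$$\mathbb E\Big|\sum_j\varepsilon_jt_j\Big|\ge\Big(\tfrac12\sum_jt_j^2\Big)^{1/2}.$$
With $k$ terms, the right side is at least $(2k)^{-1/2}\sum_j|t_j|$. Conditioning on the $|\eta_j|$ gives $\beta_{k,d}\le\sqrt{2k}/\mathbb E|\eta|$. By Lemma 3(ii), $\Gamma\le d\sqrt{2k}$.

The table follows from Lemma 3 and three computations.

- For $d=1$, $\mathbb E|\eta_1+\eta_2|=1$, so $\beta_{2,1}=2$.
- For $d=2$, write $\eta_j=\cos\phi_j$. The angles $\phi_1\pm\phi_2$ are independent and uniform modulo $2\pi$. Hence
$$\mathbb E|\eta_1+\eta_2|=2\,\mathbb E\Big|\cos\tfrac{\phi_1+\phi_2}2\cos\tfrac{\phi_1-\phi_2}2\Big|=\frac8{\pi^2},$$
and $\Lambda_2\beta_{2,2}=\pi$.
- For $d=3$, $\eta$ is uniform on $[-1,1]$. Hence $\mathbb E|\eta_1+\eta_2|=2/3$ and $\Lambda_3\beta_{2,3}=9/2$. ∎

**Remark 1 (unequal or asymmetric limits).** Suppose subsystem $i$ has its own constraint set $\mathcal Z^i$, with $\mathcal Z_d\subseteq\mathcal Z^i$ and $\mathcal Z^i-\mathcal Z^i\subseteq2\alpha\mathcal Z_d$. The proofs of Lemmas 1 and 2 then give cells for the constraint set $\alpha\mathcal Z$. Scaling these cells yields
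$$\lambda_c\le\Lambda_d\max\{\alpha,\omega/r\}\,\lambda_s .$$
For instance, an acceleration range $[-6,2]$ has $\alpha=2$, so it leaves the scalar pairwise bound $2$ unchanged.

The dependence on $\alpha$ cannot be removed. Take $y^i(t+1)=y^i(t)+u^i(t)+w^i(t)$ with $|w^i|\le\lambda$, $|u^1|\le1/\alpha$, $|u^2|\le1$ and $|y^1-y^2|\le1$. The inputs $u^1=0$, $u^2=y^1-y^2$ are safe at level $1/2$. However, $\lambda_s\le1/\alpha$, because at any higher level the reachable positions of subsystem 1 spread without bound.

**Remark 2 (full state differences).** The coupling in [1] acts on $x^i-x^j$. Consider identical subsystems with the state equation in (1), under Assumption 1(a) alone. Require $x^i-x^j\in\mathcal K$ on the edges of a graph, where $\mathcal K$ is convex and symmetric.

Fix one edge and let $\mathcal R$ be as in Lemma 1. The set $\{\frac12(x^i-x^j):x\in\mathcal R\}$ lies in $\frac12\mathcal K$. It is robust control invariant for one subsystem, as is seen by applying $w^i=w$ and $w^j=-w$. Assigning it to every subsystem gives $\lambda_c=\lambda_s$.

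We now show that the geometric factor is exact. The extremal subsystem is an integrator that carries an undamped oscillatory mode:
$$y(t+1)=y(t)+u(t),\qquad \xi(t+1)=-\xi(t)+u(t)+w(t), \tag{10}$$
with $|w|\le\lambda$, $|u|\le\Xi$ and $|\xi|\le\Xi$. It is controllable and satisfies Assumption 1 with $\tau=(1,0)^T$.

**Theorem 2.**

(i) Let $d=1$. For every $\mathcal P$ and all sufficiently large $\Xi$, a fleet of subsystems (10) has $\lambda_c=2\omega$ and $\lambda_s=2r$. Consequently, over all dynamics satisfying Assumption 1 with $0<\lambda_s<\infty$,
$$\max\frac{\lambda_c}{\lambda_s}=\frac{\omega}{r}.$$

(ii) The scalar bounds $3/2$ and $2$ are attained. For $k=2^j-1$, there are scalar constraints of arity $k$ for which the ratio is at least $\sqrt k$. For every $d$, there are pairwise constraints for which it is at least $2$.

(iii) The bound $4/\pi$ for centrally symmetric constraints in the plane cannot be lowered, even if the constraints are also pairwise.

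*Proof.* (i) Stack the subsystems, and put $\chi=\xi-y$ and $v_j=\frac12\big(w(2j)-w(2j+1)\big)$. Then $\chi(t+1)=-\chi(t)-2y(t)+w(t)$, and hence
$$\chi(2j+2)-\chi(2j)=2\big(y(2j)-y(2j+1)-v_j\big). \tag{11}$$

*Cooperative policy.* Let $\lambda=2\omega$. Write each vertex of $\lambda\mathcal B^M$ as a difference of two points of $\mathcal P$, and let $\mathcal P_0$ be the convex hull of these finitely many points. Then $\mathcal P_0\subseteq\mathcal P$ is bounded, and every $v_j$ lies in $\lambda\mathcal B^M\subseteq\mathcal P_0-\mathcal P_0$.

Start with $y(0)\in\mathcal P_0$ and $\xi(0)=0$, and hold $y$ constant up to time $3$. For $j\ge2$, choose $y(2j),y(2j+1)\in\mathcal P_0$ with difference $v_{j-2}$. This is causal, since $v_{j-2}$ is determined by the states up to time $2j-2$. With $v_{-1}=v_{-2}=0$, equation (11) gives
$$\chi(2j)=\chi(0)-2v_{j-1}-2v_{j-2}.$$
Thus $\xi$ and $u$ are uniformly bounded, and $\lambda_c\ge2\omega$ for large $\Xi$.

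*Independent policies.* Suppose an independent policy is safe at level $\lambda$. Let $I^i(t)$ be the smallest closed interval containing the reachable positions of subsystem $i$ at time $t$, and let $|I^i(t)|$ be its length. Independence and convexity give $\prod_iI^i(t)\subseteq\mathcal P$.

Drive subsystem $i$ once with $w(t)=(-1)^t\lambda$ and once with its negative. Subtract the two versions of (11) and sum over $j<T$. At time $2T$, the two values of $\chi^i$ differ by at most $2\Xi+|I^i(2T)|$. Therefore
$$4\lambda T\le2\sum_{t=0}^{2T}|I^i(t)|+2\Xi .$$
The Minkowski average of the boxes $\prod_iI^i(t)$, $0\le t\le2T$, is a box in $\mathcal P$. All its sides are at least $(2\lambda T-\Xi)/(2T+1)$. Letting $T\to\infty$ gives $\lambda\le2r$.

We have shown $\lambda_c\ge2\omega$ and $\lambda_s\le2r$. By (9), both are equalities.

(ii) Take all $b_l=1$ and combine (i) with Lemma 3(iv).

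- The rows $y^1-y^2$, $y^2-y^3$, $y^3-y^1$ give $\omega/r=6/4$.
- The rows $\pm y^1+y^2$ and $\pm y^3-y^2$ give $\omega/r=8/4$.
- Take the rows of a Sylvester–Hadamard matrix of order $k+1$, with its all-ones column deleted. They satisfy $\sum_l\|a_l\|_*=k(k+1)$. Orthogonality and Cauchy–Schwarz give $\sum_l|a_l^T\theta|\le(k+1)\sqrt k$. Hence $\omega/r\ge\sqrt k$.

For $d\ge2$, impose the second example on the first coordinates only. The cooperative policy controls the remaining axes by linear stabilizing feedback, with $\Xi$ enlarged. The bound for independent policies is unchanged, since it uses only disturbances on the first axis.

(iii) Fix $N\ge2$. Let $R$ be the rotation by $\pi/N$ and let $\mathbf e=(1,0)^T$. Use the controllable axis
$$y(t+1)=y(t)+u(t),\qquad \chi(t+1)=R\big(\chi(t)+\mathbf e\,y(t)+w(t)\big),$$
with $\chi\in\mathbb R^2$ and $\|w\|\le\lambda$. Let $\bar\chi$ solve $\bar\chi=R(\bar\chi+\mathbf e)$, and impose $|u|\le\Xi$ and $\|\chi-\bar\chi y\|\le\Xi$. Assumption 1 holds with $\tau=(1,\bar\chi)$. The variable $z(t)=R^{-t}\chi(t)$ obeys
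$$z(t+1)=z(t)+R^{-t}\mathbf e\,y(t)+R^{-t}w(t). \tag{12}$$

In $N$ consecutive steps, positions in $[-1,1]$ can add to $z$ any point of a regular $2N$-gon of side $2$. This polygon contains the disc of radius $\cot(\pi/2N)$. At any level up to $\cot(\pi/2N)/N$, each block of $N$ steps can therefore cancel the disturbance accumulated two blocks earlier. This *block policy* keeps $|y|\le1$ and all variables bounded.

Now take planar subsystems $0,\dots,N$ with the constraints
$$|q_j^T(y^0+y^j/N)|\le1,\qquad q_j=R^j\mathbf e,\quad j=1,\dots,N.$$

*Cooperative policy.* Subsystem $0$ uses linear stabilizing feedback. The combination $(X^0+X^j/N)q_j$ is an axis with disturbance level $(1+1/N)\lambda$, and subsystem $j$ can assign its input freely. Subsystem $j$ applies the block policy to this axis and stabilizes its own orthogonal axis linearly. For large $\Xi$, this gives
$$\lambda_c\ge\frac{\cot(\pi/2N)}{N+1}.$$

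*Independent policies.* Any two positions that subsystem $0$ can reach at the same time differ by at most $2$ in each direction $q_j$. Their distance is therefore at most $D=2/\cos(\pi/2N)$.

Drive subsystem $0$ with the matrix disturbances $\lambda R^t$ and $-\lambda R^t$. In the matrix version of (12), the trace of the difference of the two solutions grows by at least $4\lambda-D$ per step. This difference is bounded, by the local constraint and the bound $D$. Hence $\lambda_s\le D/4$.

The ratio of the two estimates tends to $4/\pi$ as $N\to\infty$. ∎

For platoons, Lemma 1 gives a nearly exact capacity formula. Let $\rho^*(\lambda)$ be the infimum of the $\rho$ for which an axis $(\lambda,\rho)$-cell exists. This number concerns a single vehicle.

**Corollary 1.** Let $d=1$, $M\ge2$ and $\sigma>0$, and suppose Assumption 1 holds. Impose collision and length constraints of the type used in [9]:
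$$y^i-y^{i+1}\ge\ell\quad(i<M),\qquad y^1-y^M\le(M-1)\ell+\sigma .$$
Every safe policy at level $\lambda$ requires $\sigma\ge4\lfloor M/2\rfloor\rho^*(\lambda)$. A safe independent policy exists whenever $\sigma>2M\rho^*(\lambda)$.

*Proof.* Lemma 3(iv) gives $r=\sigma/(2M)$ and $\omega=\sigma/(4\lfloor M/2\rfloor)$. Lemma 1 gives $\rho^*\le\omega$. Conversely, if $\rho^*<r$, then a $(\lambda,r)$-cell exists. ∎

Thus communication saves no length when $M$ is even, and at most one cell width when $M$ is odd.

### B. Switching and Independent Obstacle Avoidance

Theorem 1 supplies the sets for the decoupled stage. We next show that they can be reached from almost the whole feasible region of any cooperative scheme. The construction uses interpolation between controllers, a standard device in MPC [16]. Its interpolation weight follows a fixed schedule, so the online network-wide agreement used in [1, Remark 2] is not needed.

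Shift each state by $\tau(\mu^i)^T$, so that $\mu=0$. Let $\Pi$ be a policy that is safe at level $\lambda$ from the initial state $X_0$. Let $\mathcal S$ be a $(\lambda,r)$-cell containing $0$, with feedback $\kappa$. Theorem 1 provides such a cell whenever $\lambda<\lambda_c/\Gamma$.

Suppose $(A,B)$ is controllable, and choose $K$ with $(A+BK)^n=0$. Fix $\epsilon\in(0,1)$ and a positive integer $T$, and put $\gamma_t=\max\{0,1-t/T\}$.

**Algorithm 1 (scheduled switch).**

1. Each subsystem initializes two internal copies of (2), with $F^i(0)=X_0^i$ and $G^i(0)=0$.
2. At time $t$, it sets $U_G^i=\kappa(G^i)$. If $t<T$, it also obtains $U_F^i$ by running $\Pi$ on the model states $F$. This is the only step that uses communication.
3. It forms $(H^i,V^i)=\gamma_t(F^i,U_F^i)+(1-\gamma_t)(G^i,U_G^i)$ and applies
$$U^i=(1-\epsilon)V^i+K\big(X^i-(1-\epsilon)H^i\big).$$
4. It recovers $W^i(t)$ from its next state measurement, and advances the models in use with the disturbance $W^i(t)/(1-\epsilon)$.

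**Theorem 3.** Suppose Assumption 1 holds, $(A,B)$ is controllable, and $0$ is an interior point of $\mathcal Z$. Suppose $\|X^i\|\le\rho_{\max}$ on $\mathcal S$ and along all trajectories of $\Pi$. There is a constant $c_0$, depending only on $A,B,C,\mathcal Z$ and $r$, such that the following hold for $T\ge c_0\rho_{\max}/\epsilon$.

(i) Algorithm 1, started from $(1-\epsilon)X_0$, is safe at level $(1-\epsilon)\lambda$.

(ii) It uses only the communication of $\Pi$ before time $T$, and none afterwards. For $t\ge T+n$, one has $X^i(t)\in(1-\epsilon)\mathcal S$.

(iii) From time $T+n$ on, each subsystem may superpose a maneuver of its own choice without informing the others. Any disturbance-free trajectory is allowed that starts at $0$ and satisfies $(X,U)\in\epsilon\mathcal Z_d$ and $\|CX\|\le\epsilon r$.

*Proof.* Both models receive disturbances of level $\lambda$ and hence satisfy all constraints. By convexity, so does $(H,V)$.

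The error $\Delta^i=X^i-(1-\epsilon)H^i$ starts at $0$ and obeys
$$\Delta^i(t+1)=(A+BK)\Delta^i(t)+(1-\epsilon)(\gamma_t-\gamma_{t+1})\big(F^i(t+1)-G^i(t+1)\big).$$
The forcing term has norm at most $2\rho_{\max}/T$ and vanishes for $t\ge T$. Therefore
$$\|\Delta^i(t)\|\le\frac{2\rho_{\max}}{T}\sum_{j=0}^{n-1}\|(A+BK)^j\|,$$
and $\Delta^i(t)=0$ for $t\ge T+n$.

Choose $\delta>0$ such that $\|\Delta\|\le\delta$ implies $(\Delta,K\Delta)\in\mathcal Z_d$ and $\|C\Delta\|\le r$. Set $c_0=2\delta^{-1}\sum_{j<n}\|(A+BK)^j\|$. Then $\|\Delta^i\|\le\epsilon\delta$, so
$$(X^i,U^i)\in(1-\epsilon)\mathcal Z_d+\epsilon\mathcal Z_d=\mathcal Z_d,\qquad y\in(1-\epsilon)\mathcal P+\epsilon r\mathcal B^M\subseteq\mathcal P .$$
This proves (i) and (ii). The same two inclusions, with the maneuver in place of $(\Delta^i,K\Delta^i)$, prove (iii). ∎

**Remark 3.** The switching time depends on $M$ only through $r$ and $\rho_{\max}$. If $\Pi$ is a non-iterative neighbor-to-neighbor scheme, then so is Algorithm 1. Part (iii) gives the explicit value $\epsilon r$ for an avoidance radius of the kind whose existence is shown in [1, Theorem 2], now under persistent disturbances.

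## IV. Numerical Results

The following example can be checked by hand. Consider the vehicle model
$$y(t+1)=y(t)+v(t),\qquad v(t+1)=v(t)+u(t)+w(t),$$
with $|u|\le1$ and $|w|\le\frac12$. We claim that $\rho^*=3/4$.

Start from rest, set $w(t)=0$ for $t<0$, and apply
$$u(t)=-\tfrac32w(t-1)+\tfrac12w(t-3).$$
Then $|u|\le1$ and $y(t)=w(t-2)+\frac12w(t-3)$. The reachable states form a cell with $\rho=3/4$.

Conversely, suppose a policy keeps $|y|\le\rho$. Since
$$y(t+3)=2y(t+2)-y(t+1)+u(t+1)+w(t+1),$$
safety for both extreme values of $w(t+1)$ requires $|2y(t+2)-y(t+1)|\le\rho+\frac12$.

Follow the trajectory with $w\equiv\frac12$. Changing $w(t)$ to $-\frac12$ lowers $y(t+2)$ by $1$ and leaves $y(t+1)$ unchanged. The inequality must still hold after this change, so
$$y(t+2)\ge\tfrac12\big(y(t+1)+\tfrac32-\rho\big).$$
Hence $\rho\ge\liminf_ty(t)\ge\frac32-\rho$, which gives $\rho\ge3/4$.

Now consider the platoon of Corollary 1 with $M=100$, a constrained system with 200 states. Every safe controller needs slack $\sigma\ge150$. The input above attains exactly $150$ with no communication. For $M=101$, every controller needs at least $150$, and independent control achieves $151.5$.

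Cooperation does help for some subsystems. Three subsystems (10), with large $\Xi$ and the constraints
$$y^1-y^2\le1,\qquad y^2-y^3\le1,\qquad y^3-y^1\le1,$$
have $r=1/2$ and $\omega=3/4$. They tolerate level $3/2$ together and only level $1$ independently. By Theorem 1, no fleet satisfying Assumption 1 under spacing constraints gains more.

## V. Conclusions

For identical linear subsystems satisfying Assumption 1, private invariant sets are necessary for robust safety under polyhedral position constraints, up to an explicit factor in the disturbance level. For scalar positions, the worst-case factor is exactly the half-width of the constraint set divided by its inradius. For isotropic vehicles with pairwise constraints, it is bounded independently of the number of vehicles. Under the conditions of Theorem 3, a cooperative scheme can hand over to these sets on a fixed schedule.

The constants $\pi$ and $9/2$ are not shown to be sharp. The best constants lie in $[2,\pi]$ and $[2,9/2]$, respectively. The results do not cover separating planes chosen online, disturbances that are tied together across subsystems, or vehicles that measure only relative positions.
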